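# Beyond the First Semidefinite Relaxation, the Underlying Graph Does Not Control the Generalized Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite relaxation of Fujie and Tamura is exact for a closed bidirected graph if and only if it is exact for the underlying undirected graph. We show that this equivalence fails at the next step of both the Lasserre and the Lovász–Schrijver hierarchies. For infinitely many $n$, we construct a closed bidirected graph on $n$ vertices whose Lasserre rank is $\Omega(n^{1/8})$, although level two is exact for its underlying graph. For an explicit objective, its level-$k$ integrality gap is $\Theta(n^{1/4}/k^2)$ when $2\le k\le n^{1/8}/2$. A second family has semidefinite Lovász–Schrijver rank $n/3-O(\sqrt{n\log n})$, with underlying graphs of rank at most two. The constant $1/3$ is best possible. A third family has rank exactly $n/5+1$, with underlying graphs of rank one.

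## 1 Introduction

A bidirected graph $B=(V;E,A,D)$ and a weight vector $w\in R^V$ define the *generalized stable set problem*

$$
\begin{array}{r|lll}
\text{(GSSP)} & \text{Maximize} & w^Tx & \\
& \text{subject to} & x_i+x_j\le 1 & ((i,j)\in E),\\
& & x_i\le x_j & ((i,j)\in A),\\
& & x_i+x_j\ge 1 & ((i,j)\in D),\\
& & x\in\{0,1\}^V. &
\end{array}
$$

After a standard preprocessing, $B$ is *closed* (see Section 2.1). Treating every edge as a member of $E$ gives the ordinary stable set problem on the underlying graph $\underline B$.

Fujie and Tamura [3] extended the theta body $\mathrm{TH}(G)$ of Grötschel, Lovász and Schrijver [6] to a relaxation $\mathrm{GTH}(B)$ of (GSSP), and proved that it is exact precisely for perfect $B$. By results of Guenin [7], Ikebe and Tamura [8] and Sewell [21], a closed $B$ is perfect precisely when $\underline B$ is. Thus exactness of the first semidefinite relaxation does not depend on the signs of the edges. This holds even though, as is stressed in [3], the signs destroy down-monotonicity.

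In this paper, we ask how far this independence extends to stronger relaxations. Let $s(B)$ be the first exact level of the Lasserre hierarchy [12]. Let $r(B)$ be the number of rounds that the operator $N_+$ of Lovász and Schrijver [17] needs on the linear relaxation of (GSSP). The result above says that $s(B)=1$ if and only if $s(\underline B)=1$. We construct three infinite families of closed bidirected graphs, with $n=|V|$, such that

(a) $s(\underline B)\le 2$ and $s(B)\ge n^{1/8}/50$;

(b) $r(\underline B)\le 2$ and $r(B)\ge n/3-O(\sqrt{n\log n})$;

(c) $r(\underline B)=1$ and $r(B)=n/5+1$.

So neither rank of $B$ is bounded by any function of the corresponding rank of $\underline B$. In (a), the number two cannot be lowered, and every fixed level has a polynomially large integrality gap. The lower bound in (b) is asymptotically optimal, since $r(B)\le n/3$ for every closed $B$.

Large ranks as such are known. Linear Lasserre lower bounds for the stable set problem follow from the work of Schoenebeck [20]. Lipták and Tunçel [15] proved $r(G)\le n/3$ for undirected graphs. Au and Tunçel first found graphs of linear rank [1], and then graphs attaining $n/3$ [2]. Those instances are undirected, so they are their own underlying graphs. Here the underlying graph is solved within two steps, and the large rank is caused by the signs. We know of no earlier unbounded separation of this kind.

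The proof of (a) uses symmetrization and Markov's inequality in the manner of Nisan and Szegedy [18]. Such tools were applied to sums of squares by Lee, Prakash, de Wolf and Yuen [14]. Signed measures with a single negative atom appear in Kurpisz, Leppänen and Mastrolilli [11]. Our addition is an arrangement of two families of cubes along a generalized quadrangle, which keeps every non-neighborhood of the underlying graph perfect. The proofs of (b) and (c) use a variant of a perturbation lemma of Au and Tunçel [2, Lemma 13], and their gadgets are signed versions of the stretched vertices studied there.

Section 2 collects definitions and known results. Section 3 states the theorems, Section 4 proves them, and Section 5 lists remaining questions.

## 2 Preliminaries

### 2.1 The Generalized Stable Set Problem

Each edge of $B$ has a sign at each end. The signs at $(i,j)$ are $(+,+)$ for $E$, $(+,-)$ for $A$, and $(-,-)$ for $D$. We call $B$ *closed* if it has no loops or parallel edges and is transitive. Transitivity means that whenever edges $(i,j)$ and $(j,l)$ have opposite signs at $j$, there is an edge $(i,l)$ that inherits their signs at $i$ and $l$.

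Let $F_B$ be the set of solutions of (GSSP). We identify a solution with its support. Let $\mathrm{GSTAB}(B)=\mathrm{conv}(F_B)$, and let $\mathrm{FRAC}(B)\subseteq[0,1]^V$ be the linear relaxation. The set $F_B$ is defined by $x_i^2=x_i$ for $i\in V$, together with

$$
x_ix_j=0\ \text{ on }E,\qquad x_i(1-x_j)=0\ \text{ on }A,\qquad (1-x_i)(1-x_j)=0\ \text{ on }D. \tag{1}
$$

To obtain $\mathrm{GTH}(B)$, replace each product $x_ix_j$ in these equations by $X_{ij}$, require $X\succeq xx^T$, and project onto $x$. An undirected graph is the case $A=D=\emptyset$, for which we write STAB and TH.

**Theorem 2.1 ([3, 7, 8, 9, 21])** *Let $B$ be closed. Then $\mathrm{GSTAB}(B)$ is full-dimensional, and*
$$\mathrm{GSTAB}(B)\subseteq\mathrm{GTH}(B)\subseteq\mathrm{FRAC}(B).$$
*The first inclusion is an equality if and only if $\underline B$ is perfect.* ■

### 2.2 Two Semidefinite Hierarchies

For a convex set $K\subseteq[0,1]^V$, put $\mathrm{cone}(K)=\{\lambda(1,x)\mid\lambda\ge0,\ x\in K\}$, with the new coordinate indexed by $0$. The set $N_+(K)$ consists of all $x$ for which some $Y\succeq O$ satisfies

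$$
Ye_0=\mathrm{diag}(Y)=(1,x),\qquad Ye_i,\ Y(e_0-e_i)\in\mathrm{cone}(K)\quad(i\in V).
$$

Let $r(K)$ be the least $j\ge0$ for which $N_+^j(K)$ is the convex hull of the 0-1 points of $K$. We put $r(B)=r(\mathrm{FRAC}(B))$.

The following facts are standard [4, 17]. The operator $N_+$ is monotone, retains the 0-1 points, and commutes with the reflections $x_i\mapsto1-x_i$. Moreover $N_+(\mathrm{FRAC}(B))\subseteq\mathrm{GTH}(B)$, and for each $i\in V$,

$$
r(K)\le 1+\max\{r(K\cap\{x_i=0\}),\ r(K\cap\{x_i=1\})\}. \tag{2}
$$

We describe the Lasserre hierarchy by signed measures $\nu=\sum_{z\in F_B}\nu_z\delta_z$, where $\delta_z$ is the unit mass at $z$. Write

$$
\nu(f)=\sum_z\nu_zf(z),\qquad y(\nu)=\sum_z\nu_z(1,z).
$$

We call $\nu$ *$k$-positive* if $\nu(f^2)\ge0$ for every polynomial $f$ of degree at most $k$. For $k\ge1$, define

$$
\mathrm{GTH}_k(B)=\{x\mid (1,x)=y(\nu)\text{ for some $k$-positive }\nu\}.
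$$

This is the moment form of the $k$-th theta body of $F_B$ [5]. For undirected graphs it is the usual level-$k$ Lasserre relaxation [13]. It incorporates every polynomial identity valid on $F_B$, so our lower bounds do not depend on a choice of equations. Let $s(B)$ be the least $k$ with $\mathrm{GTH}_k(B)=\mathrm{GSTAB}(B)$.

Let $x_i\nu$ and $(1-x_i)\nu$ denote the restrictions of $\nu$ to $\{z_i=1\}$ and $\{z_i=0\}$.

**Lemma 2.2** *Let $\nu$ be 1-positive. Then $y(\nu)\in\mathrm{cone}(\mathrm{GTH}(B))$. If $y(x_i\nu)$ and $y((1-x_i)\nu)$ lie in $\mathrm{cone}(K)$ for all $i\in V$, then $y(\nu)\in\mathrm{cone}(N_+(K))$.*

**Proof :** The matrix $Y=\sum_z\nu_z(1,z)(1,z)^T$ is positive semidefinite. If $Y_{00}=0$, then $y(\nu)=0$. Otherwise $Y/Y_{00}$ certifies both assertions. ■

If $\nu$ is 2-positive, then $x_i\nu$ and $(1-x_i)\nu$ are 1-positive. Hence $\mathrm{GTH}_2(B)\subseteq N_+(\mathrm{GTH}(B))$.

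### 2.3 The Maximum Weight Stable Set Problem

For an undirected graph $G$, let $\alpha(G)$ be its stability number. The *non-neighborhood* $G\ominus v$ is obtained by deleting $v$ and its neighbors.

Lovász and Schrijver [17, Lemma 1.5] showed that an inequality $a^Tx\le1$ with $a\ge0$ is valid for $N_+(K)$ if it is valid for $K\cap\{x_v=1\}$ for every $v$. If $G\ominus v$ is perfect, then $\mathrm{TH}(G)\cap\{x_v=1\}\subseteq\mathrm{STAB}(G)$. If $G\ominus v$ is bipartite, the same holds for $\mathrm{FRAC}(G)$. This gives the following.

**Theorem 2.3 ([17])** *If all non-neighborhoods of $G$ are perfect, then $N_+(\mathrm{TH}(G))=\mathrm{STAB}(G)$, and hence $r(G)\le2$ and $s(G)\le2$. If they are all bipartite, then $r(G)\le1$.* ■

**Theorem 2.4 ([15, Theorem 39])** *Every graph $G$ on $n$ vertices has $r(G)\le\lfloor n/3\rfloor$.* ■

## 3 Results

Our main theorem concerns the Lasserre hierarchy, even when it is followed by rounds of $N_+$.

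**Theorem 3.1** *Let $d\ge3$ be such that $d-1$ is a prime power, and let $m\ge1$. There are a closed bidirected graph $B$ on $md(d^3-d^2+2)$ vertices and an integer vector $w$ with the following properties.*

(i) *All non-neighborhoods of $\underline B$ are perfect. In particular, $s(\underline B)\le2$ and $r(\underline B)\le2$.*

(ii) $\max\{w^Tx\mid x\in\mathrm{GSTAB}(B)\}=1$.

(iii) *For all integers $k\ge1$ and $0\le j<m$,*
$$
\max\{w^Tx\mid x\in N_+^j(\mathrm{GTH}_k(B))\}\ \ge\ \left(\frac{2500k^2}{d}+\frac{2j}{m}\right)^{-1}.
$$

(iv) *For all integers $2\le k\le\sqrt d/2$,*
$$
\max\{w^Tx\mid x\in\mathrm{GTH}_k(B)\}\le \frac{d}{(k-1)^2}.
$$

By (ii), the maxima in (iii) and (iv) are the integrality gaps for $w$.

**Corollary 3.2**

(a) *For infinitely many $n$, there is a closed $B$ on $n$ vertices with $s(\underline B)\le2$ and $s(B)\ge n^{1/8}/50$. For one objective, the gap of $\mathrm{GTH}_k(B)$ is $\Theta(n^{1/4}/k^2)$ throughout $2\le k\le n^{1/8}/2$.*

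(b) *For each $k\ge1$ and $\rho\ge1$, there are $c>0$ and arbitrarily large closed $B$ with $s(\underline B)\le2$ for which $N_+^{\lfloor c|V|\rfloor}(\mathrm{GTH}_k(B))$ has gap at least $\rho$.*

**Proof :** For (a), take $m=1$ and $j=0$. Then $d^4/2\le n\le d^4$, and the bound in (iii) exceeds one for $k<\sqrt d/50$. For (b), fix an admissible $d\ge5000k^2\rho$, put $c=1/(4\rho d^4)$, and let $m$ grow. ■

For $N_+$ alone we obtain sharper bounds, with underlying graphs of stability number at most three.

**Theorem 3.3** *For every sufficiently large $m$, there is a closed $B$ on $3m$ vertices such that $\alpha(\underline B)\le3$, all non-neighborhoods of $\underline B$ are perfect, and*
$$
r(\underline B)\le2,\qquad r(B)\ge m-O(\sqrt{m\log m}).
$$

**Theorem 3.4** *For every $m\ge2$, there is a closed $B$ on $5m$ vertices whose underlying graph is the complete join of $m$ pentagons, and*
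$$
r(\underline B)=1,\qquad r(B)=m+1.
$$

The following routine facts show what these theorems should be compared with.

**Proposition 3.5** *Let $B$ be closed, with $n\ge1$ vertices. Then*

(a) $\mathrm{GTH}_1(B)=\mathrm{GTH}(B)$, *so $s(B)=1$ if and only if $s(\underline B)=1$;*

(b) $r(B)\le\lfloor n/3\rfloor$;

(c) $s(B)\le\alpha(\underline B)$.

By (a), Corollary 3.2 gives a separation at the first possible level. By (b), Theorem 3.3 is asymptotically optimal. By (c), the bidirected graphs of Theorems 3.3 and 3.4 have Lasserre rank at most three, so Theorem 3.1 needs a different construction.

## 4 Proofs

All three constructions have $D=\emptyset$, and their $A$-edges form disjoint stars directed toward their centers. Minus signs then occur only at the centers. Such a simple bidirected graph is closed provided that

$$
\text{every $E$-neighbor of a center is an $E$-neighbor of each leaf of its star.} \tag{3}
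$$

### 4.1 A Quadrature Formula

The following lemma is used in Section 4.2. We write $T_k$ and $U_k$ for the Chebyshev polynomials of the first and second kinds. Markov's inequality states that a polynomial $P$ of degree at most $l$ satisfies
$$\max_{[0,d]}|P'|\le(2l^2/d)\max_{[0,d]}|P|.$$

**Lemma 4.1** *Let $k\ge1$ and $d\ge8k^2$ be integers. There are reals $\gamma_0,\dots,\gamma_d$ such that every polynomial $R$ of degree at most $k$ satisfies*
$$
R(1)-R(0)=\sum_{t=0}^d\gamma_tR(t),
$$
*and such that $\sum_t|\gamma_t|\le32k^2/d$ and $\sum_tt|\gamma_t|\le18$.*

**Proof :** Put $\lambda=d/k^2\ge8$. Suppose that $\deg P\le2k$ and $|P(t)|\le1$ for $t=0,\dots,d$. Let $M=\max_{[0,d]}|P'|$. Then $|P|\le1+M/2$ on $[0,d]$, so Markov's inequality gives
$$
M\le\frac8\lambda\left(1+\frac M2\right)\le\frac8\lambda+\frac M2 .
$$
Hence $|P(1)-P(0)|\le16/\lambda$. By linear programming duality, there are $\beta_0,\dots,\beta_d$ with $\sum_t|\beta_t|\le16/\lambda$ and

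$$
P(1)-P(0)=\sum_t\beta_tP(t)\qquad(\deg P\le2k). \tag{4}
$$

Consider the polynomial
$$
\Phi(t)=\frac{\lambda}{2t}\bigl(1-T_k(1-2t/d)\bigr),
$$
which has degree $k-1$. On $[-1,1]$ we have $|T_k|\le T_k(1)=1$ and $|T_k'|\le T_k'(1)=k^2$. Therefore $\Phi(0)=1$, and on $[0,d]$ we have $0\le\Phi(t)\le1$ and $t\Phi(t)\le\lambda$. By (4), $0\le1-\Phi(1)\le16/\lambda\le2$.

Put $\gamma_t=\beta_t\Phi(t)$ for $t\ne1$, and $\gamma_1=\beta_1\Phi(1)+1-\Phi(1)$. Applying (4) to $P=\Phi R$ gives the required identity. Finally, $\sum_t|\gamma_t|\le32/\lambda$ and $\sum_tt|\gamma_t|\le16+2$. ■

### 4.2 Proof of Theorem 3.1

Since $d-1$ is a prime power, a generalized quadrangle of order $(d-1,d-1)$ exists [19]. It has $d((d-1)^2+1)$ points, and we use only the following properties.

- Every line has $d$ points, and every point lies on $d$ lines.
- Two distinct points lie on at most one common line.
- Three pairwise collinear points lie on one line.

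Take the disjoint union of $m$ copies of it. These properties are preserved.

For each point $p$, introduce the vertex set
$$
V_p=\{p\}\cup\{pL\mid L\text{ is a line through }p\},
$$
and the $A$-edges $x_{pL}\le x_p$. For distinct points $p,p'$, place $E$-edges between $V_p$ and $V_{p'}$ as follows.

- If $p$ and $p'$ are not collinear, join all pairs.
- If both lie on $L$, join exactly those pairs that contain $pL$ or $p'L$.

This defines $B$, and the number of vertices is as stated. Every $E$-neighbor of $p$ is joined to all of $V_p$, so $B$ is closed by (3).

Give weight $1$ to each $pL$ and weight $-(d-1)$ to each $p$. Then

$$
w^Tx=\sum_px_p-\sum_p\sum_{L\ni p}(x_p-x_{pL}). \tag{5}
$$

**Claim 4.2** *All non-neighborhoods of $\underline B$ are perfect.*

**Proof :** Fix $p$. For each line $L$ through $p$, put
$$
C_L=\bigcup_{p'\in L\setminus\{p\}}(V_{p'}\setminus\{p'L\}).
$$
This set induces a disjoint union of stars. If $L\ne L'$ both pass through $p$, then no point of $L\setminus\{p\}$ is collinear with a point of $L'\setminus\{p\}$. Hence $C_L$ is completely joined to $C_{L'}$.

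The graph $\underline B\ominus p$ is the complete join of the $C_L$.

The graph $\underline B\ominus pL_0$ consists of the sets $C_L$ and the vertices $pL$, for the lines $L\ne L_0$ through $p$. In this graph the neighborhood of $pL$ is exactly $C_L$. So it arises from a clique with one pendant vertex at each clique vertex, by substituting the $C_L$ for the clique vertices.

Substituting perfect graphs for vertices of a perfect graph preserves perfection [16]. Both graphs are therefore perfect. ■

Call $p$ *active* in a solution if $x_p=1$. Active points are pairwise collinear. Thus:

$$
\begin{array}{c}\text{If at least two points are active, then all active points lie on one line }L_0,\\ \text{and }x_{pL_0}=0\text{ for each of them.}\end{array} \tag{6}
$$

By (5), a solution as in (6) has weight at most $0$. Any other solution has weight at most $1$, and $V_p$ is a solution of weight $1$. This proves (i) and (ii).

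We turn to (iii). If $d<8k^2$, the asserted bound is less than one and follows from (ii). So assume $d\ge8k^2$. Take $\gamma_t$ from Lemma 4.1, and put $\Gamma=\sum_t|\gamma_t|$. Note that $\Gamma>0$, as the case $R(t)=t$ shows.

**Claim 4.3** *For each of the $m$ quadrangles, there is a nonnegative measure $\mu$ on the solutions using only its vertices such that*
$$
1\le\mu(1)\le1+2\Gamma,\qquad \mu(w^Tx)\ge\tfrac12,
$$
*and $f(0)^2\le(1+37\Gamma)\mu(f^2)$ whenever $\deg f\le k$.*

**Proof :** We use two families of cubes of solutions. For a set $J$ of lines through $p$, let
$$
\sigma(p,J)=V_p\setminus\{pL\mid L\in J\}.
$$
This solution has weight $1-|J|$. For a set $I$ of points of $L$, let
$$
\sigma(L,I)=\bigcup_{p\in I}(V_p\setminus\{pL\}).
$$
This solution has weight $0$.

Let $\pi_t$ be the distribution of $\sigma(p,J)$ for a uniformly random point $p$ of the quadrangle and a uniformly random $J$ of size $t$. Let $\rho_t$ be the distribution of $\sigma(L,I)$ for a uniformly random line $L$ and a uniformly random $I$ of size $t$. Then

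$$
\rho_0=\delta_0,\qquad \rho_1=\pi_1. \tag{7}
$$

The second equality holds because both sides choose $V_p\setminus\{pL\}$ for a uniformly random incident pair $(p,L)$.

The vector $\sigma(p,J)$ is affine in the incidence vector of $J$. A product of $i$ distinct coordinates of that incidence vector has mean $\binom ti/\binom di$. Hence, if $\deg f\le k$, then $\pi_t(f)$ is a polynomial in $t$ of degree at most $k$. The same holds for $\rho_t(f)$. By (7) and Lemma 4.1,

$$
\begin{aligned}
f(0)&=\pi_0(f)+(\pi_1-\pi_0)(f)-(\rho_1-\rho_0)(f)\\
&=\pi_0(f)+\sum_t\gamma_t\pi_t(f)-\sum_t\gamma_t\rho_t(f).
\end{aligned} \tag{8}
$$

Define
$$
\mu=\pi_0+\frac1{36}\sum_t|\gamma_t|\pi_t+\sum_t|\gamma_t|\rho_t .
$$
The bounds on $\mu(1)$ are immediate. The Cauchy–Schwarz inequality applied to (8) gives $f(0)^2\le(1+36\Gamma+\Gamma)\mu(f^2)$. Finally,
$$
\mu(w^Tx)=1+\frac1{36}\sum_t|\gamma_t|(1-t)\ge1-\frac{18}{36}=\frac12 .\qquad■
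$$

Let $\mu_1,\dots,\mu_m$ be these measures, and put
$$
\kappa=\frac{1+37\Gamma}{m-j},\qquad \nu=\kappa\sum_{c=1}^m\mu_c-\delta_0 .
$$
For $X\subseteq V$, let $\nu_X$ be the restriction of $\nu$ to the solutions disjoint from $X$.

**Claim 4.4** *If $i\ge0$ and $i+|X|\le j$, then $y(\nu_X)\in\mathrm{cone}(N_+^i(\mathrm{GTH}_k(B)))$.*

**Proof :** At least $m-j$ quadrangles have no vertex in $X$. The restriction leaves their measures unchanged, and the other $\mu_c$ remain nonnegative. So $\nu_X$ is $k$-positive by Claim 4.3, and $\nu_X(1)\ge37\Gamma>0$. This proves the case $i=0$.

Let $i\ge1$ and $v\in V$. The measure $x_v\nu_X$ is nonnegative, so $y(x_v\nu_X)\in\mathrm{cone}(\mathrm{GSTAB}(B))$. Also $(1-x_v)\nu_X=\nu_{X\cup\{v\}}$. The claim follows by induction and Lemma 2.2. ■

Take $X=\emptyset$ and $i=j$. We obtain a point of $N_+^j(\mathrm{GTH}_k(B))$ of weight $\nu(w^Tx)/\nu(1)$, where
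$$
\frac{\nu(w^Tx)}{\kappa m}\ge\frac12,\qquad
0<\frac{\nu(1)}{\kappa m}\le1+2\Gamma-\frac{1-j/m}{1+37\Gamma}\le39\Gamma+\frac jm .
$$
Since $78\Gamma\le2496k^2/d$, this proves (iii).

It remains to prove (iv). Let $\theta=\arcsin(d^{-1/2})$, so that $d^{-1/2}\le\theta\le\frac\pi2d^{-1/2}$. For $2\le k\le\sqrt d/2$ we have $0<2(k-1)\theta\le\pi/2$. Since $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$,
$$
\Lambda:=\frac1{\sin^2(2(k-1)\theta)}\le\frac d{(k-1)^2}.
$$
Put
$$
T(t)=T_{k-1}(1-2t/d),\qquad U(t)=U_{k-2}(1-2t/d),\qquad g(t)=\frac{4\Lambda}{d^2}(d-t)U(t)^2 .
$$
The identity $1-T_{k-1}(z)^2=(1-z^2)U_{k-2}(z)^2$ gives $tg(t)=\Lambda(1-T(t)^2)$. Since $1-2/d=\cos2\theta$, it follows that $g(1)=1$.

Write $\tau=\sum_px_p$ and $\tau_L=\sum_{p\in L}x_p$. On $F_B$ we have
$$
\tau(g(\tau)-1)=\sum_p\sum_{L\ni p}(x_p-x_{pL})(g(\tau_L)-1).
$$
Indeed, both sides vanish if $\tau\le1$. If $\tau\ge2$, then by (6) only the terms with $p$ active and $L=L_0$ contribute, and each of these equals $g(\tau)-1$.

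Combining this identity with (5) and $d-\tau_L=\sum_{p'\in L}(1-x_{p'})$, we obtain on $F_B$
$$
\Lambda-w^Tx=\Lambda T(\tau)^2+\frac{4\Lambda}{d^2}\sum_L\sum_{p,p'\in L}\bigl[(x_p-x_{pL})(1-x_{p'})U(\tau_L)\bigr]^2 .
$$
Here we used that $(x_p-x_{pL})(1-x_{p'})$ takes only the values $0$ and $1$. Every squared polynomial has degree at most $k$. Hence $w^Tx\le\Lambda$ on $\mathrm{GTH}_k(B)$, and Theorem 3.1 is proved. ■

### 4.3 A Perturbation Lemma

The lemma below serves Sections 4.4 and 4.5. The perturbed vector and the inductive scheme are those of [2, Lemma 13]. We replace the hypotheses of that lemma, which concern a facet of a down-monotone set, by one explicit affine relation.

Assume that $D=\emptyset$ and $\max\{w^Tx\mid x\in F_B\}=1$. For $X\subseteq V$, let $Z_X$ be the set of solutions of weight $1$ that are disjoint from $X$, and put $\zeta_X=\sum_{z\in Z_X}\delta_z$.

Call $X$ *free* if there are distinct vertices $h,u,v$, and sets $P,Q$ disjoint from $\{h,u,v\}$, such that $\{h\}$ is a solution and

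$$
P,\quad Q,\quad \{h,u,v\},\quad P\cup\{h,u\},\quad Q\cup\{h,v\}\ \in\ Z_X. \tag{9}
$$

Let $K$ be convex, with $\mathrm{GSTAB}(B)\subseteq K\subseteq[0,1]^V$. Call $X$ *good for $K$* if $y(\zeta_X)-\varepsilon e_0\in\mathrm{cone}(K)$ for all sufficiently small $\varepsilon>0$.

**Lemma 4.5**

(i) *A free set is good for $\mathrm{GTH}(B)$, and hence for $\mathrm{FRAC}(B)$.*

(ii) *If $X$ is free and $X\cup\{i\}$ is good for $K$ for every $i\in V$, then $X$ is good for $N_+(K)$.*

(iii) *If $\emptyset$ is good for $K$, then $K\ne\mathrm{GSTAB}(B)$.*

**Proof :** Let $X$ be free, and put
$$
\eta=\delta_P+\delta_Q+\delta_{\{h,u,v\}}-\delta_{P\cup\{h,u\}}-\delta_{Q\cup\{h,v\}} .
$$
Every affine function $f$ satisfies $2f(0)=f(\{h\})+\eta(f)$. Consequently
$$
\nu=\zeta_X+\varepsilon(\delta_{\{h\}}+\eta-3\delta_0)
$$
has $y(\nu)=y(\zeta_X)-\varepsilon e_0$. Moreover,
$$
3f(0)^2=\tfrac34\bigl(f(\{h\})+\eta(f)\bigr)^2\le f(\{h\})^2+3\eta(f)^2 .
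$$
By (9), $|\eta(f^2)|\le5\zeta_X(f^2)$ and $\eta(f)^2\le25\zeta_X(f^2)$. Hence $\nu(f^2)\ge(1-80\varepsilon)\zeta_X(f^2)$. So $\nu$ is 1-positive for $\varepsilon\le1/80$, and Lemma 2.2 gives (i).

For such $\varepsilon$ we also have $\zeta_X+\varepsilon\eta\ge\frac12\zeta_X$. Therefore $x_i\nu$ is nonnegative, and
$$
(1-x_i)\nu=\tfrac12\bigl(\zeta_{X\cup\{i\}}-6\varepsilon\delta_0\bigr)+\text{a nonnegative measure}.
$$
For small $\varepsilon$, Lemma 2.2 now gives (ii).

Finally, $y(\zeta_\emptyset)-\varepsilon e_0$ violates $w^Tx\le x_0$, which proves (iii). ■

### 4.4 Proof of Theorem 3.3

By Kim's theorem [10], there is a triangle-free graph $H$ on $\{1,\dots,m\}$ with $\alpha(H)=O(\sqrt{m\log m})$.

For each $j$, introduce $V_j=\{h_j,u_j,v_j\}$ with the $A$-edges $(u_j,h_j)$ and $(v_j,h_j)$. For $i<j$, place $E$-edges as follows.

- If $ij$ is not an edge of $H$, join $V_i$ completely to $V_j$.
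- If $ij$ is an edge of $H$, join only $v_i$ to $u_j$.

The second rule is the adjacency pattern between stretched vertices in the graphs $\mathcal A_k$ of [2]. The resulting $B$ is closed by (3).

Since $H$ is triangle-free, a solution of $B$ or a stable set of $\underline B$ meets at most two of the sets $V_j$. It also contains at most one of the pairs $\{u_j,v_j\}$. Thus $\alpha(\underline B)\le3$. Give weight $-1$ to each $h_j$ and weight $1$ to all other vertices. The same observation shows that the maximum weight of a solution is $1$.

**Claim 4.6** *The complement of every non-neighborhood of $\underline B$ is a forest.*

**Proof :** Fix $j$, and let $W$ be the union of the $V_i$ over the neighbors $i$ of $j$ in $H$. These sets are pairwise completely joined. So the only edges of the complement of $\underline B$ within $W$ are the pairs $u_iv_i$.

The non-neighborhood of $h_j$ is $W$, and its complement is a forest.

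The non-neighborhood of $u_j$ consists of $v_j$ and $W\setminus\{v_i\mid i<j\}$. A cycle in its complement would be a triangle $v_j,u_i,v_i$ with $i>j$. This is impossible because $v_j$ and $u_i$ are adjacent in $\underline B$. The case of $v_j$ is symmetric. ■

Complements of forests are perfect, so $r(\underline B)\le2$ by Theorem 2.3.

**Claim 4.7** *Every $X\subseteq V$ with $|X|\le m-2\alpha(H)-1$ is free.*

**Proof :** The set $R=\{j\mid V_j\cap X=\emptyset\}$ has more than $2\alpha(H)$ elements. Its elements with no smaller $H$-neighbor in $R$ form a stable set of $H$. So do its elements with no larger $H$-neighbor in $R$. Hence $R$ contains $i<j<l$ such that $ij$ and $jl$ are edges of $H$. Then (9) holds with $(h,u,v)=(h_j,u_j,v_j)$, $P=V_l$ and $Q=V_i$. ■

Put $k=m-2\alpha(H)-1$, which is nonnegative for large $m$. By Lemma 4.5 and induction on $i$, every $X$ with $|X|\le k-i$ is good for $N_+^i(\mathrm{FRAC}(B))$. Taking $i=k$ gives $r(B)\ge m-2\alpha(H)$. ■

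### 4.5 Proof of Theorem 3.4

For $j=1,\dots,m$, take a pentagon on $\{h_j,u_j,a_j,b_j,v_j\}$ with the $A$-edges $(u_j,h_j)$, $(v_j,h_j)$ and the $E$-edges $u_ja_j$, $a_jb_j$, $b_jv_j$. Join different pentagons completely by $E$-edges. The resulting $B$ is closed by (3).

Every non-neighborhood of $\underline B$ is a single edge, and $\underline B$ is not bipartite. Hence $r(\underline B)=1$.

Give weight $-1$ to each $h_j$ and weight $1$ to all other vertices. Every solution lies in one pentagon, and the maximum weight is $1$. If $X$ misses pentagon $j$, then $X$ is free, with $(h,u,v)=(h_j,u_j,v_j)$, $P=\{b_j\}$ and $Q=\{a_j\}$. In particular, every set of size less than $m$ is free.

**Claim 4.8** *Every $X$ with $|X|\le m$ is good for $\mathrm{FRAC}(B)$.*

**Proof :** By Lemma 4.5 (i), we may assume that $X$ has exactly one vertex in each pentagon. Subtracting $\varepsilon e_0$ affects only the constraints $x_i\le x_0$ and $x_i+x_{i'}\le x_0$ of the cone. These remain valid for $\varepsilon\le1$ if, for any two vertices $i,i'$, some member of $Z_X$ avoids both.

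Since $m\ge2$, some pentagon $j$ contains at most two vertices of $X\cup\{i,i'\}$. One of the three disjoint solutions $\{a_j\}$, $\{b_j\}$, $\{h_j,u_j,v_j\}$ avoids them, and each has weight $1$. ■

By Lemma 4.5 (ii) and induction, $\emptyset$ is good for $N_+^m(\mathrm{FRAC}(B))$. Thus $r(B)\ge m+1$.

For the reverse inequality, let
$$K_j=\mathrm{FRAC}(B)\cap\{x_{h_1}=\dots=x_{h_j}=0\}\qquad(0\le j\le m).$$
The face $K_{j-1}\cap\{x_{h_j}=1\}$ is a copy of the linear relaxation for the path $u_ja_jb_jv_j$, so it is integral. By (2), $r(K_{j-1})\le r(K_j)+1$. Finally, $K_m$ is the linear relaxation for a complete graph, which has rank at most one by Theorem 2.3. Hence $r(B)\le m+1$. ■

### 4.6 Proof of Proposition 3.5

We use the following extension property of closed bidirected graphs: a partial 0-1 assignment that violates no edge extends to a solution. Indeed, suppose both values of an unassigned vertex are forbidden. They are forbidden by two edges with opposite signs at that vertex, and transitivity then gives a violated edge between assigned vertices.

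(a) Lemma 2.2 gives $\mathrm{GTH}_1(B)\subseteq\mathrm{GTH}(B)$. For the converse, it suffices to show that every quadratic polynomial vanishing on $F_B$ is a linear combination of (1) and the equations $x_i^2=x_i$. A feasible pair $(x,X)$ then defines a linear functional on the quadratic functions on $F_B$, and any extension of it to all functions is a 1-positive signed measure.

Modulo these equations, such a polynomial is an affine function plus $\sum c_{ij}x_ix_j$, where the sum is over nonadjacent pairs. Fix one such pair $i,j$. Assign each neighbor $l$ of $i$ or $j$ the value $0$ if its edges to $\{i,j\}$ have a plus sign at $l$, and the value $1$ otherwise. These signs at $l$ agree, since transitivity would otherwise join $i$ to $j$.

No edge $(l,l')$ between such neighbors is violated. Otherwise transitivity would give an edge from $\{i,j\}$ to $l'$ with the opposite sign at $l'$. So the assignment extends to $V\setminus\{i,j\}$, and all four choices of $(x_i,x_j)$ then give solutions. Their alternating sum yields $c_{ij}=0$. The affine part vanishes because $\mathrm{GSTAB}(B)$ is full-dimensional. The last assertion of (a) follows from Theorem 2.1.

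(b) We use the reduction to the stable set problem (cf. [21]). Given $w$, reflect the coordinates with $w_i<0$. This preserves closedness, so we may assume $w\ge0$. For $G=(V,E)$, monotonicity and Theorem 2.4 give
$$N_+^{\lfloor n/3\rfloor}(\mathrm{FRAC}(B))\subseteq\mathrm{STAB}(G).$$
By the extension property, every stable set of $G$ is contained in a solution of $B$. So the maximum of $w^Tx$ over this relaxation is at most its maximum over $\mathrm{GSTAB}(B)$.

(c) On $F_B$, the product of two adjacent variables equals an affine function. Hence every function on $F_B$ is a polynomial of degree at most $\alpha(\underline B)$. In particular, this holds for the indicator function of each solution. So every $\alpha(\underline B)$-positive measure is nonnegative. ■

## 5 Conclusions

The underlying graph of a closed bidirected graph decides whether the relaxation of Fujie and Tamura is exact. We showed that its exactness at the second Lasserre level bounds neither the Lasserre rank of the bidirected graph nor the gap at any fixed level. For $N_+$, a choice of signs can turn a graph of rank at most two into an instance of asymptotically maximum rank. These are lower bounds for the two hierarchies, and they make no assertion of computational hardness.

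Three questions remain.

1. Theorem 3.1 (iv) shows that our gap estimate is tight for the given objective. Can another construction improve the exponents $1/8$ and $1/4$?
2. When $r(\underline B)=1$, the largest asymptotic value of $r(B)/n$ lies between $1/5$ and $1/3$. What is it?
3. Is $s(\underline B)$ bounded by a function of $s(B)$?
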